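\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\opt}{\mathsf{OPT}}
\let\hat\widehat

\title{Learning a Single Nonsmooth Neuron with Gradient Descent\\ Is Not Dimension-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples full-batch gradient descent on the square loss needs to learn a single leaky ReLU from labels $y=\sigma(v^\top x)+\xi$, where $x$, $v$ and the zero-mean noise $\xi$ are bounded by one in norm. In this problem the empirical risk converges uniformly on the unit ball at rate $n^{-1/2}$, and one pass of stochastic gradient descent attains the same rate in every dimension. We show that full-batch gradient descent does not. For each step size in $(0,1]$, the worst-case excess risk of its best iterate, starting from the origin, is $\min\{1,d/n\}$ up to logarithmic factors. In particular, in dimension $O(n\log n)$ all iterates can have constant excess risk. This disproves, for the leaky ReLU, the nearly dimension-free noisy teacher guarantee stated by Frei, Cao and Gu. The cause is the jump in $\sigma'$, which lets the activation pattern of the training set record the signs of the noise. When $\sigma'$ is continuous and positive, we prove that a dimension-free guarantee does hold.
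\end{abstract}

\section{Introduction}
We study the learning of one neuron $x\mapsto\sigma(w^\top x)$ from noisy labels. Call a distribution $\calD$ on $\R^d\times\R$ a \emph{bounded noisy teacher} if, for some $v$ with $\|v\|\le1$,
\begin{equation}\label{eq:model}
y=\sigma(v^\top x)+\xi,\qquad \E[\xi\mid x]=0,\qquad \|x\|\le1\ \text{ and }\ |\xi|\le1\ \text{ a.s.}
\end{equation}
Norms are Euclidean. The population risk $F(w)=\frac12\E(\sigma(w^\top x)-y)^2$ has minimum $\opt=F(v)$, and the excess risk is
\[
G(w):=F(w)-\opt=\tfrac12\E\big(\sigma(w^\top x)-\sigma(v^\top x)\big)^2 .
\]
Given $n$ i.i.d.\ samples, gradient descent on the empirical risk $\hat F$ is the iteration
\begin{equation}\label{eq:gd}
w_0=0,\qquad w_{t+1}=w_t+\frac\eta n\sum_{i=1}^n\big(y_i-\sigma(w_t^\top x_i)\big)\,\sigma'(w_t^\top x_i)\,x_i .
\end{equation}

If the slopes of $\sigma$ lie between two positive constants, there are good reasons to expect the dimension to be irrelevant. The function $\hat F$ is within $O(n^{-1/2})$ of $F$ on any ball of constant radius. The negative population gradient correlates positively with $v-w$ wherever $G(w)>0$. Both GLMtron \citep{kakade} and one-pass stochastic gradient descent (SGD) reach excess risk $O(n^{-1/2})$. For \eqref{eq:gd} itself, \citet[Theorem 4.1]{fcg} state that some iterate has excess risk $O(\sqrt{\log(d)/n})$.

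However, \eqref{eq:gd} evaluates $\sigma'(w_t^\top x_i)$ at weights that have already seen $y_i$. One label contributes only $O(\eta/n)$ to each update, but at a jump of $\sigma'$ an arbitrarily small contribution can decide the slope. We ask whether this effect can make gradient descent pay for the dimension. Our results are as follows.
\begin{enumerate}[1)]
\item \textbf{Leaky ReLU activation} (Theorems \ref{thm:lower} and \ref{thm:upper}). For every $n$, $d$ and $\eta\in(0,1]$ there is a bounded noisy teacher on which, with probability at least $0.9$, every iterate has excess risk $\Omega(\min\{1,d/(n\log d)\})$. On every bounded noisy teacher, some iterate has excess risk $O(d\log (n)/n)$ with high probability. Thus gradient descent has sample complexity $\tilde\Theta(d/\eps)$, whereas SGD needs $O(\eps^{-2})$ samples in any dimension.
\item \textbf{Continuously differentiable activations} (Theorem \ref{thm:smooth}). If $\sigma'$ is positive and has modulus of continuity $\varpi$, some iterate has excess risk $O(\varpi(n^{-1/2})+n^{-1/2})$ with high probability, in any dimension.
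\end{enumerate}

\section{Related work}
We review two lines of work here, and compare with the closest results after stating our theorems.

\medskip\noindent\textbf{Teacher network:} GLMtron \citep{kakade} omits the factor $\sigma'$ from \eqref{eq:gd} and learns any monotone Lipschitz neuron at a dimension-free rate. For smooth activations, \citet{mei} and \citet{foster} control the stationary points of $\hat F$ through uniform convergence of gradients. \citet{yehudai} and \citet{wu} give distributions on which gradient methods fail to learn a ReLU. Those failures occur even without noise and exploit the flat half of the ReLU, which the leaky ReLU does not have. \citet{fcg} analyze \eqref{eq:gd} by tracking $\|w_t-v\|$, and our upper bounds use their argument. For certain Gaussian single-index models, \citet{kovacevic} prove a separation in the direction opposite to ours, in which reusing the sample helps.

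\medskip\noindent\textbf{Overfitting by gradient descent:} In stochastic convex optimization, \citet{akl}, \citet{schliserman} and \citet{livni} construct losses on which gradient descent with standard step sizes needs a number of samples that grows with $d$. Sufficiently small steps restore dimension-free learning there \citep{bassily}. \citet{sekhari} show a polynomial gap between gradient descent and SGD when only the population loss is convex. In these constructions uniform convergence of the loss fails. For convex generalized linear losses, where it holds, \citet{als} prove that early-stopped gradient descent needs only $\tilde O(\eps^{-2})$ samples.

\section{Leaky ReLU activation}\label{sec:leaky}
In this section $\sigma(z)=\max\{z,\gamma z\}$ with $\gamma\in(0,1)$. We allow any convention $\sigma'(0)=\kappa\in[\gamma,1]$.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $\gamma$ and $\kappa$, with the following property. For all $n\ge1$, $d\ge2$ and $\eta\in(0,1]$, there is a bounded noisy teacher in dimension $d$ such that, with probability at least $0.9$, the iterates \eqref{eq:gd} satisfy
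\[
F(w_t)\ \ge\ \opt+c\min\Big\{1,\frac{d}{n\log d}\Big\}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1]$, $\delta\in(0,1)$ and $\eps=16\,[2d\log(5n)+\log(2/\delta)]/n$. For every bounded noisy teacher in dimension $d$, with probability at least $1-\delta$, some $t\le 1/(\eta\eps)$ satisfies $F(w_t)\le\opt+65\gamma^{-4}\eps$.
\end{theorem}

Since $c$ does not depend on $\eta$, the lower bound applies to any choice of step size in $(0,1]$ as a function of $n$, $d$ and the target accuracy, and to any stopping rule. This distinguishes it from the convex lower bounds cited above. It also shows that the theorem of \citet{als} has no analogue for nonconvex generalized linear losses, even for a well-specified model.

The closest negative result is that of \citet{foster}, who show that gradients do not converge uniformly at a dimension-free rate for a single ReLU. That result provides weights at which the empirical gradient is inaccurate, but it does not say that an algorithm ever visits them. We show that gradient descent finds such weights within a bounded number of steps, and returns to them often enough to prevent learning.

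For $d$ of order $n\log n$, Theorem \ref{thm:lower} contradicts Theorem 4.1 of \citet{fcg}, whose hypotheses include the leaky ReLU and the model \eqref{eq:model}. Their Lemma C.4 bounds $\|n^{-1}\sum_i\xi_i\alpha_ix_i\|$ for deterministic $\alpha_i$. It is then applied with $\alpha_i=\sigma'(w_t^\top x_i)$, which depends on the noise. Our example does not contradict their agnostic or realizable theorems, or their statement for the ReLU under a marginal spread assumption.

\begin{remark}\label{rem:sgd}
With fresh samples the argument of \citet{fcg} goes through. Let
\[
H(w)=\tfrac12\E\big[(\sigma(w^\top x)-\sigma(v^\top x))^2\sigma'(w^\top x)\big]\ \ge\ \gamma G(w)
\]
be their auxiliary loss. A stochastic gradient $g$ at $w$ has $\E\langle g,w-v\rangle\ge2H(w)$ and $\E\|g\|^2\le2H(w)+1$. Telescoping $\E\|w_t-v\|^2$ shows that one-pass SGD with $\eta=n^{-1/2}$ satisfies $n^{-1}\sum_{t<n}\E G(w_t)\le\gamma^{-1}n^{-1/2}$.
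\end{remark}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}. The rest of this section proves Theorem \ref{thm:lower}, and we first describe the idea for $d$ of order $n\log n$.

The teacher lies in a plane. Each noisy input also has a component outside the plane, nearly orthogonal to those of the other inputs. Such sample-specific coordinates are a familiar device in the lower bounds cited above. Through them, gradient descent shifts each noisy preactivation toward the sign of its own noise. If the planar part of the preactivation is smaller than this shift, the slopes are $1$ for positive noise and $\gamma$ for negative noise. The noise then no longer cancels, and it pushes the weights away from $v$. We arrange for one such push to undo eighteen steps of progress, which closes an orbit of period $19$.

The difficulty is precision. In units of one step, the shift after $t$ steps has order $t/n$, while sampling error moves the planar weights by order $n^{-1/2}$ per step. To hit the target we add noiseless \emph{steering} samples of small norm. Near the $j$th point of the orbit they apply a linear feedback with a gain $\mu_j$ of our choice. We choose the gains so that the sampling error cancels to first order at the nineteenth point, whatever its value. In the language of control theory, this is a deadbeat controller followed by a filter that annihilates the disturbance.

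\medskip\noindent\textbf{Parameters.} An integer $k\le n$ will be the expected number of nonzero samples. Set
\[
\beta=10^4,\qquad \tau=\gamma/40,\qquad \alpha=k^{-1/2},\qquad R=\Lambda\alpha,\qquad h=\eta\rho^2k/n\le\rho^2 .
\]
We first choose $\Lambda\ge1$ large, then two numbers $\omega,\nu>0$ small, then $\rho>0$ small, and finally $k_0$ large, and we assume $k\ge k_0$. All five choices depend only on $\gamma$ and $\kappa$. In particular, we may assume $R^2\le\alpha$ and $h\le\nu^3$. Until the final proof of this section, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\gamma$ and $\kappa$, and are independent of the five choices.

\subsection{A periodic orbit}
Let $v=(v_1,v_2)$ be the unit vector in the direction of $(-1,(18+\kappa/\sqrt\gamma)/\beta)$, and let $y_0=\sigma(v_1)\in(-1,0)$. For $g\in\R^2$, define $P,N\in\R^2$ by
\begin{equation}\label{eq:PN}
P+\gamma N+2\omega y_0e_1=g,\qquad \kappa\,(P+N+2\omega y_0e_1)=(18,\beta).
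\end{equation}
Write $p=(18,\beta)/\kappa$, so that $v^\top p=|v_1|/\sqrt\gamma$. At $(g,\omega)=(-e_1,0)$ the solution is $(1-\gamma)P=-e_1-\gamma p$ and $(1-\gamma)N=e_1+p$. The following properties hold there, and hence in a neighborhood:
\begin{equation}\label{eq:signs}
\begin{gathered}
v^\top P\ge c,\qquad v^\top N\ge c,\qquad |\det(P,N)|\ge c,\qquad P_1<0<N_1,\\
P^\top u<0<N^\top u\quad\text{for all }u\in[-\tau,\infty)\times[\beta-1,\infty).
\end{gathered}
\end{equation}
Put $\omega_P=1/(\gamma v^\top P)$ and $\omega_N=1/(\gamma v^\top N)$, and let
\[
A(g)=\omega_PPP^\top+\gamma^2\omega_NNN^\top+2\omega e_1e_1^\top .
\]
By \eqref{eq:signs}, the sum of the first two terms is at least $cI$. In the next lemma, the offsets $o_j$ will account for the mean effect of the steering samples.

\begin{lemma}\label{lem:orbit}
For all sufficiently small $h$, $\omega$ and $o=(o_0,\dots,o_{19})\in(\R^2)^{20}$, there are $g\in\R^2$, $K\in\R$ and $u^*_1,\dots,u^*_{19}\in\R^2$ such that $e_1^\top u^*_{19}=0$ and
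\begin{align*}
u^*_1&=(18,\beta)+o_0,\\
u^*_{j+1}&=(I-hA(g))u^*_j+g+o_j\qquad(1\le j\le18),\\
u^*_1&=(I-hA(g))u^*_{19}+g+o_{19}+Ke_1 .
\end{align*}
They are $C$-Lipschitz functions of $(h,\omega,o)$. When $h=0$ and $o=0$, they equal $g=-e_1$, $K=19$ and $u^*_j=(19-j,\beta)$.
\end{lemma}
\begin{proof}
Use the first two displayed lines to define the $u^*_j$. Three smooth scalar equations in $(g,K)$ remain. When $h=0$ and $o=0$ they read $18+18g_1=0$ and $19g+Ke_1=0$, for every small $\omega$. This linear system is nonsingular, so the implicit function theorem applies.
\end{proof}

Denote by $\bar g$ and $\bar u_j$ the solution for $o=0$. Let $M=I-hA(\bar g)$, and let
\[
q_j=J\bar u_j,\qquad\text{where }J(a,b)=(-b,a)/\beta .
\]
Then $q_j^\top\bar u_j=0$ and $q_j=(-1,(19-j)/\beta)+O(h)$. Consequently
\begin{equation}\label{eq:qu}
q_j^\top\bar u_l=l-j+O(h),\qquad v^\top q_j\ge c .
\end{equation}
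The following lemma is the key to cancelling the sampling error, which will play the role of $\zeta$ and $Z$.

\begin{lemma}\label{lem:gains}
There are $\mu_1,\dots,\mu_{18}\in[-C,C]$ such that the matrices $L_j=M+\mu_jq_jq_j^\top$ have the following properties.
\begin{enumerate}[(a)]
\item $L_3L_2L_1=0$.
\item For all $\zeta,\Delta_4\in\R^2$ and $Z\in\R^{2\times2}$, the recursion $\Delta_{j+1}=L_j\Delta_j+\zeta+Z\bar u_j$, $4\le j\le18$, ends with $e_1^\top\Delta_{19}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $j=1,3$, take $\mu_j=-1/(q_j^\top M^{-1}q_j)$. Then $L_j$ is symmetric and annihilates $M^{-1}q_j$, so it is a multiple of $p_jp_j^\top$, where $p_j=M\bar u_j$. It therefore suffices to make $p_3^\top L_2p_1=0$. For this take
\[
\mu_2=-\frac{p_3^\top Mp_1}{(p_3^\top q_2)(q_2^\top p_1)} .
\]
The denominator is $-1+O(h)$ by \eqref{eq:qu}.

(b) Consider the recursion without feedback, $D_4=\Delta_4$ and $D_{j+1}=MD_j+\zeta+Z\bar u_j$. Extend $\bar u_j$, $q_j$ and $D_j$ beyond $j=19$ by using $\bar u_{j+1}=M\bar u_j+\bar g$. Let $\chi(X)=\det(XI-M)$. By Cayley--Hamilton, the coordinates of $\bar u_j$ and $q_j$ satisfy the linear recurrence with characteristic polynomial $(X-1)\chi(X)$. The coordinates of $D_j$ then satisfy the one with polynomial $(X-1)\chi(X)^2$.

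Let $T_3$ and $T_5$ be the companion matrices of these two polynomials. A product of a solution of the first recurrence and a solution of the second is a linear functional of $(T_3\otimes T_5)^{j-4}$. Write $\det(XI-T_3\otimes T_5)=\sum_{l=4}^{19}\pi_lX^{l-4}$. Cayley--Hamilton gives
\begin{equation}\label{eq:filter}
\sum_{l=4}^{19}\pi_l\,q_l^\top D_l=0 .
\end{equation}
The $\pi_l$ depend only on $M$, and $\pi_{19}=1$. For $M=I$ the polynomial is $(X-1)^{15}$, so $\pi_l=(-1)^{19-l}\binom{15}{19-l}+O(h)$.

Now put $\ell_j=q_j^\top\Delta_j$. Unrolling the recursion with feedback gives
\[
\ell_l=q_l^\top D_l+\sum_{j=4}^{l-1}\mu_j\ell_j\,q_l^\top M^{l-1-j}q_j .
\]
Multiply by $\pi_l$, sum over $l$, and use \eqref{eq:filter}. This yields
\[
\sum_{l=4}^{19}\pi_l\ell_l=\sum_{j=4}^{18}\mu_j\Gamma_j\ell_j,\qquad \Gamma_j:=\sum_{l=j+1}^{19}\pi_l\,q_l^\top M^{l-1-j}q_j .
\]
At $h=0$, the number $\Gamma_j$ is within $2^{15}\cdot15^2/\beta^2<1/4$ of
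\[
\sum_{i=0}^{18-j}(-1)^i\binom{15}{i}=(-1)^{18-j}\binom{14}{18-j},
\]
which is a nonzero integer for $4\le j\le18$. So $|\Gamma_j|\ge1/2$ for small $h$, and we may take $\mu_j=\pi_j/\Gamma_j$. These gains do not depend on $\zeta$, $Z$ or $\Delta_4$, and they force $\ell_{19}=0$. Finally, $q_{19}$ is a nonzero multiple of $e_1$ because $e_1^\top\bar u_{19}=0$.
\end{proof}

\subsection{The distribution}
For $1\le j\le18$, let $s_j\in\{\pm1\}$ satisfy $s_j\mu_j\ge0$, and set
\begin{equation}\label{eq:weights}
\omega_j=\frac{2R\mu_j}{(1-\gamma)\,\sigma(s_jv^\top q_j)}\in[0,CR].
\end{equation}
Put $\bar u_0=0$. For $0\le l\le19$, let $m_{jl}=\sigma'(s_jq_j^\top\bar u_l)$ if $l\ne j$, let $m_{jj}=(1+\gamma)/2$, and define
\begin{equation}\label{eq:offsets}
o_l=\sum_{j=1}^{18}\omega_j\big(\sigma(s_jv^\top q_j)-h\sigma(s_jq_j^\top\bar u_l)\big)\,m_{jl}\,s_jq_j=O(R).
\end{equation}
From now on, $g$, $K$, $u^*_j$, $P$, $N$, $\omega_P$, $\omega_N$ and $A=A(g)$ refer to the solution in Lemma \ref{lem:orbit} for these offsets. Thus $u^*_j=\bar u_j+O(R)$ and $I-hA=M+O(R)$. Define the noise level $S$ by
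\begin{equation}\label{eq:S}
\omega(1-\gamma)(S-y_0)=K .
\end{equation}
Then $\omega S\le C$, and $S\ge6/\tau$ because $\omega$ is small.

Let $m=\lceil8\tau^{-1}\log_2k\rceil$ and $B=\lceil24/\tau\rceil$. The input space is $\R^2\times\R^{mBk}\times\R^k$, of dimension at most $Ck\log k$, and the teacher is $(v,0,0)$. A \emph{clean sample of weight $\omega'$ and direction $q\in\R^2$} has input $(\rho\sqrt{23\omega'}\,q,0,0)$ and a noiseless label.

With probability $1-k/n$, we let $(x,y)=(0,0)$. Otherwise we draw $\theta$ uniformly from $[-1,1]$ and, independently, one of the following $23$ types uniformly at random.
\begin{itemize}
\item \emph{Two drift types.} These are clean samples, of weight $\omega_P$ and direction $-P$, or of weight $\omega_N$ and direction $-N$.
\item \emph{Eighteen steering types.} Type $j$ is a clean sample of weight $\omega_j$ and direction
\[
s_j\big(Ju^*_j+R\theta\,u^*_j/\|u^*_j\|^2\big).
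\]
\item \emph{Two noisy types}, indexed by $z=\pm1$. Here
\[
x=(\rho\sqrt{23\omega}\,e_1,\ \phi/2,\ 0),\qquad y=\rho\sqrt{23\omega}\,(y_0+Sz).
\]
The unit vector $\phi$ consists of $m$ independent blocks of length $Bk$. Each block has one entry $m^{-1/2}$ in a uniformly random position, and zeros elsewhere.
\item \emph{One isolated type.} Here $x=(0,0,e_I)$, with $I$ uniform in $\{1,\dots,k\}$, and $y$ is an independent uniform sign.
\end{itemize}
For small $\rho$ this is a bounded noisy teacher. The isolated type does not interact with the others and is needed only for very late iterates. We prove the next lemma in Appendix \ref{app:event}, and afterwards argue deterministically on its event.

\begin{lemma}\label{lem:event}
With probability at least $0.9$, the following hold.
\begin{enumerate}[(a)]
\item For every type and every interval $U\subset[-1,1]$, the number of samples of that type with $\theta\in U$ is $(k/23)(|U|/2+O(\alpha))$.
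\item Every noisy sample $i$ satisfies $\sum_{l\ne i}\phi_i^\top\phi_l\le\tau/4$, where $l$ ranges over noisy samples.
\item At least $k/100$ of the last $k$ coordinates occur in exactly one sample and have label $+1$ there.
\end{enumerate}
\end{lemma}

\subsection{The trajectory of gradient descent}
Write the first two components of $w_t$ as $hu_t\in\R^2$ and $w'_t\in\R^{mBk}$, and let $a_t=e_1^\top u_t$. For a noisy sample $i$, define
\[
b_{t,i}=\frac{\phi_i^\top w'_t}{2h\rho\sqrt{23\omega}},\qquad
r_{t,i}=\big(y_0+Sz_i-h\sigma(a_t+b_{t,i})\big)\,\sigma'(a_t+b_{t,i}).
\]
Its preactivation is $h\rho\sqrt{23\omega}\,(a_t+b_{t,i})$. Let $\omega^{(i)}$ and $q^{(i)}$ be the weight and direction of a clean sample $i$, and put
\[
f_q(u)=\big(\sigma(v^\top q)-h\sigma(q^\top u)\big)\,\sigma'(q^\top u)\,q,\qquad \lambda=\frac{S}{4\rho^2k}.
\]
Since $\sigma$ is positively homogeneous, \eqref{eq:gd} becomes
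\begin{align}
u_{t+1}-u_t&=\frac{23}k\sum_{i\text{ clean}}\omega^{(i)}f_{q^{(i)}}(u_t)+\frac{23\,\omega}k\sum_{i\text{ noisy}}r_{t,i}\,e_1,\label{eq:u}\\
b_{t+1,i}-b_{t,i}&=\frac\lambda S\sum_{l\text{ noisy}}(\phi_i^\top\phi_l)\,r_{t,l}.\label{eq:b}
\end{align}
For $V\in\{P,N\}$, the corresponding drift type contributes to \eqref{eq:u} the vector
\begin{equation}\label{eq:drift}
(1+O(\alpha))\big[\sigma'(-V^\top u_t)\,V-h\,\omega_V\,\sigma'(-V^\top u_t)^2\,VV^\top u_t\big],
\end{equation}
where the leading factor does not depend on $t$. Set
\[
W_t=\lambda t,\qquad t_1=\lfloor(1-4\tau)/\lambda\rfloor,\qquad t_2=\lfloor\nu^3/(h\lambda)\rfloor .
\]
Our choice of parameters gives $\lambda\le\tau$ and $1\le t_1\le t_2$. We first show that $b_{t,i}$ has the sign of the noise and size comparable to $W_t$.

\begin{lemma}\label{lem:shift}
Let $t\le t_2$, and suppose that $h|a_s|\le1$ for all $s<t$. Then for every noisy sample $i$ and every $s<t$,
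\[
\big|z_i(b_{s+1,i}-b_{s,i})-\lambda\sigma'(a_s+b_{s,i})\big|\le\tau\lambda .
\]
In particular, $z_ib_{s,i}$ increases up to time $t$, and $\frac\gamma2W_t\le z_ib_{t,i}\le(1+\tau)W_t$.
\end{lemma}
\begin{proof}
By induction on $s$, we have $h|b_{s,l}|\le2\nu^3\le1$ for every noisy $l$. Hence $|r_{s,l}-Sz_l\sigma'(a_s+b_{s,l})|\le3$. By \eqref{eq:b} and Lemma \ref{lem:event}(b), the quantity to be bounded is at most $(\lambda/S)(3+\tau(S+3)/4)\le\tau\lambda$.
\end{proof}

Next we check that the steering samples implement the gains of Lemma \ref{lem:gains}. Let $\Phi(u)$ be their total contribution to \eqref{eq:u} when $u_t=u$. Put $\mu_{19}=0$.

\begin{lemma}\label{lem:steer}
We have $\Phi(u)=O(R)$ whenever $h\|u\|\le1$, and $\Phi(0)=o_0+O(R^2)$. For $1\le l\le19$ and $\|\Delta\|\le R/4$,
\[
\Phi(u^*_l+\Delta)=o_l+\mu_lq_lq_l^\top\Delta+O(R^2).
\]
\end{lemma}
\begin{proof}
The first claim follows from $\omega_j=O(R)$. Now let $u=u^*_l+\Delta$, or let $l=0$ and $u=0$. A sample of type $j$ has direction $q=s_jq_j+O(R)$, and $u=\bar u_l+O(R)$. So type $j$ contributes
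\[
\omega_j\big(\sigma(s_jv^\top q_j)-h\sigma(s_jq_j^\top\bar u_l)\big)\,\hat m_j\,s_jq_j+O(R^2),
\]
where $\hat m_j$ is the average of $\sigma'(q^\top u)$ over its samples. If $l=0$, then $\hat m_j=\kappa=m_{j0}$. If $l\ge1$ and $j\ne l$, then $\hat m_j=m_{jl}$ by \eqref{eq:qu}. If $j=l$, then
\[
s_jq^\top u=(Ju^*_j)^\top\Delta+R\theta\big(1+\Delta^\top u^*_j/\|u^*_j\|^2\big).
\]
This changes sign at a point $\theta=-q_j^\top\Delta/R+O(R)$, which lies in $[-1/2,1/2]$. By Lemma \ref{lem:event}(a),
\[
\hat m_j=\frac{1+\gamma}2+s_j\,\frac{1-\gamma}{2R}\,q_j^\top\Delta+O(R).
\]
Summing over $j$ and using $q_l^\top\bar u_l=0$, \eqref{eq:weights} and \eqref{eq:offsets} proves the lemma.
\end{proof}

For $t\ge1$, let $j(t)\in\{1,\dots,19\}$ be congruent to $t$ modulo $19$, and let $\Delta_t=u_t-u^*_{j(t)}$. We now show that gradient descent follows the orbit until time $t_1$.

\begin{lemma}\label{lem:track}
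For $1\le t\le t_1$ we have $\|\Delta_t\|\le\tau$. If $j(t)=19$, we also have $|a_t|\le\tau W_t$.
\end{lemma}
\begin{proof}
At time $0$ all slopes equal $\kappa$. By \eqref{eq:PN}, Lemma \ref{lem:steer} and $\omega S\le C$, we get $\Delta_1=O(\alpha)$. Now fix $t\le t_1$ and assume the claim at all times $1\le s<t$. Lemma \ref{lem:shift} then applies. We first compute the update at such a time $s$, writing $j=j(s)$.

By \eqref{eq:signs}, the drift types $P$ and $N$ have slopes $1$ and $\gamma$. If $j\le18$, then $a_s\ge1-2\tau>(1+\tau)W_s$, so every noisy sample has slope $1$. Hence \eqref{eq:PN}, \eqref{eq:u}, \eqref{eq:drift} and Lemma \ref{lem:orbit} give
\begin{equation}\label{eq:step}
\Delta_{s+1}=(I-hA)\Delta_s+\zeta+Zu_s+\psi_se_1+\Phi(u_s)-o_j .
\end{equation}
Here $\zeta=O(\alpha)$ and $Z=O(\alpha)$ come from the deviations of the four drift and noisy counts from $k/23$. They do not depend on $s$. The remaining term is
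\[
\psi_s=-\frac{23h\omega}k\sum_{i\text{ noisy}}\sigma'(a_s+b_{s,i})^2\,b_{s,i}=O(h\omega W_s).
\]

If $j=19$, then $z_i(a_s+b_{s,i})\ge(\gamma/2-\tau)W_s>0$. The slope is therefore $1$ when $z_i=1$ and $\gamma$ when $z_i=-1$. By \eqref{eq:S}, this change of slopes adds $Ke_1$ to $g$. It also replaces $A$ by $A'=A-\omega(1-\gamma^2)e_1e_1^\top$. Since $A'u^*_{19}=Au^*_{19}$,
\begin{equation}\label{eq:kick}
\Delta_{s+1}=(I-hA')\Delta_s+O(\alpha)+\psi_se_1+\Phi(u_s)-o_{19}.
\end{equation}
We distinguish two cases.

\emph{Case 1: $h\omega W_t\ge\alpha$.} Both $A$ and $A'$ lie between $cI$ and $CI$. Thus \eqref{eq:step} and \eqref{eq:kick} give
\[
\|\Delta_{s+1}\|\le(1-ch)\|\Delta_s\|+C(R+h\omega W_t)\qquad(1\le s<t).
\]
It follows that $\|\Delta_t\|\le C(R/h+\omega W_t)\le C\Lambda\omega W_t$. This is at most $\tau W_t$, because $\omega$ is chosen after $\Lambda$. As $W_t\le1$ and $e_1^\top u^*_{19}=0$, both claims follow.

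\emph{Case 2: $h\omega W_t<\alpha$.} Put $L_{19}=I-hA'$. If $s<t$ and $\|\Delta_s\|\le R/4$, then Lemma \ref{lem:steer} and $R^2\le\alpha$ give
\[
\Delta_{s+1}=L_{j(s)}\Delta_s+O(\alpha).
\]
The $L_j$ have norm at most $C$, and every product of $21$ cyclically consecutive ones vanishes by Lemma \ref{lem:gains}(a). So if $\Delta_1,\dots,\Delta_s$ have norm at most $R/4$, then $\|\Delta_{s+1}\|\le C_*\alpha$. Here $C_*\ge1$ does not depend on $\Lambda$, and we may assume $\|\Delta_1\|\le C_*\alpha$. We choose $\Lambda=4C_*$. By induction, $\|\Delta_s\|\le R/4\le\tau$ for all $s\le t$.

Suppose in addition that $j(t)=19$. At the times $s=t-15,\dots,t-1$, the index $j(s)$ runs from $4$ to $18$, and all noisy slopes are $1$. Lemma \ref{lem:shift} gives $\psi_s=\psi_{t-15}+O(h\lambda)$ at these times. Hence \eqref{eq:step} sharpens to
\[
\Delta_{s+1}=L_{j(s)}\Delta_s+(\zeta+\psi_{t-15}e_1)+Z\bar u_{j(s)}+O(R^2+h\lambda).
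\]
By Lemma \ref{lem:gains}(b), only the fifteen remainder terms contribute to $a_t=e_1^\top\Delta_t$. Since $R^2=4\Lambda^2\rho^2\lambda/S$ and $h\le\rho^2$, we get
\[
|a_t|\le C(R^2+h\lambda)\le C\Lambda^2\rho^2\lambda\le\tau W_t
\]
by the choice of $\rho$.
\end{proof}

By time $t_1$, the interval of values of $a_t$ on which the slopes reveal the noise is longer than a step. Gradient descent can then no longer jump over it, and precise control is unnecessary.

\begin{lemma}\label{lem:trap}
For $t_1\le t\le t_2$ we have $a_t\ge-1+7\tau$ and $h\|u_t\|\le\nu$.
\end{lemma}
\begin{proof}
Both bounds hold at $t_1$ by Lemma \ref{lem:track}. Assume that they hold from time $t_1$ to some time $t<t_2$. We have $W_{t_1}\ge1-5\tau$, and the samples with $z_i=1$ had slope $1$ at times $1,\dots,t_1-1$. Lemma \ref{lem:shift} therefore gives
\[
b_{t,i}\ge(1-\tau)(1-6\tau)>1-7\tau\ \text{ if }z_i=1,\qquad
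b_{t,i}\le-\tfrac\gamma2(1-5\tau)<-10\tau\ \text{ if }z_i=-1 .
\]
So at time $t$ the samples with $z_i=1$ have slope $1$. Those with $z_i=-1$ have slope at most $1$, and slope $\gamma$ if $a_t\le10\tau$. Since $P_1<0<N_1$, we have
\[
\sigma'(-P^\top u_t)P_1+\sigma'(-N^\top u_t)N_1\ge P_1+\gamma N_1 .
\]
All terms of \eqref{eq:u} that carry a factor $h$ are $O(\nu)$. Using \eqref{eq:PN}, \eqref{eq:S} and $g=-e_1+O(h+R)$, we obtain
\[
a_{t+1}-a_t\ \ge\ g_1+K\mathbf 1\{a_t\le10\tau\}-C(\nu+R)\ \ge\ -1-3\tau+18\cdot\mathbf 1\{a_t\le10\tau\}.
\]
Whichever value the indicator takes, $a_{t+1}\ge-1+7\tau$.

For the norm, we bound the inner product of each part of \eqref{eq:u} with $u_t$. We have $-\sigma(-P^\top u)\le P^\top u$ and $-\sigma(-N^\top u)\le\gamma N^\top u$. By \eqref{eq:drift}, the drift types thus contribute at most
\[
(P+\gamma N)^\top u_t+C\alpha\|u_t\|-ch\|u_t\|^2\ \le\ 1+C(h+R)\|u_t\|-ch\|u_t\|^2 .
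\]
Here we used $P+\gamma N=-(1+2\omega y_0)e_1+O(h+R)$ and $a_t\ge-1$. The steering types contribute at most $CR\|u_t\|$. If $a_t\le2W_t$, then $|a_t|\le2W_t$ because $W_t\ge1/2$, and the noisy types contribute at most $CW_t$. If $a_t>2W_t$, all their slopes are $1$, and they contribute at most $(2\omega y_0+C\alpha)a_t\le C\alpha\|u_t\|$.

Since $\|u_{t+1}-u_t\|\le C$ and $hW_t\le\nu^3$, these bounds give
\[
h\big(\|u_{t+1}\|^2-\|u_t\|^2\big)\le C(\nu^3+h+R)-c\,(h\|u_t\|)^2 .
\]
If $h\|u_t\|\ge\nu/2$, the right side is negative by the choice of $\nu$, $\rho$ and $k_0$. Otherwise $h\|u_{t+1}\|\le\nu/2+Ch\le\nu$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k=\min\{n,\lfloor c_1d/\log d\rfloor\}$, with $c_1$ small enough that the construction fits in $\R^d$. Unused coordinates are set to zero. If $k<k_0$, it suffices to prove a bound of order $1/n$. For this take $v=e_1$, and let $(x,y)$ be $(e_1,1)$ with probability $1/(10n)$ and $(0,0)$ otherwise. With probability at least $0.9$, every iterate is zero and has excess risk $1/(20n)$.

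Now let $k\ge k_0$, and work on the event of Lemma \ref{lem:event}. For $t\le t_2$, Lemmas \ref{lem:track} and \ref{lem:trap} give $\|hu_t\|\le\nu$. Since $v^\top P\ge c$ and $\nu$ is small, the drift type $P$ alone yields
\[
G(w_t)\ \ge\ \frac{k}{2n}\,\gamma^2\rho^2\omega_P\big(P^\top(v-hu_t)\big)^2\ \ge\ c\rho^2\,\frac kn .
\]
For $t>t_2$ we have $\eta t/n>4\nu^3/S\ge c\nu^3\omega$, because $h\lambda=\eta S/(4n)$. Each coordinate in Lemma \ref{lem:event}(c) starts at zero and evolves by $w\mapsto w+(\eta/n)(1-w)\sigma'(w)$. At time $t$ it is at least $1-e^{-\gamma\eta t/n}$, whereas the teacher vanishes on it. Therefore
\[
G(w_t)\ \ge\ \frac{k}{4600\,n}\big(1-e^{-c\nu^3\omega}\big)^2 .
\]
As $\rho$, $\nu$ and $\omega$ depend only on $\gamma$ and $\kappa$, the theorem follows.
\end{proof}

\section{Continuously differentiable activations}
The construction above turns a change of order $1/n$ in a preactivation into a change of constant size in a slope. The next theorem shows that a discontinuity of $\sigma'$ is necessary for a constant lower bound. Its proof is in Appendix \ref{app:smooth}.

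\begin{theorem}\label{thm:smooth}
Suppose that $\sigma'$ is continuous on $[-2,2]$ and takes values in $[\gamma,1]$ there, where $\gamma>0$. Let
\[
\varpi(r)=\sup\{|\sigma'(a)-\sigma'(b)|:\ a,b\in[-2,2],\ |a-b|\le r\}.
\]
There is an absolute constant $C_0$ such that the following holds. Let $\eta\in(0,1/4]$, $\delta\in(0,1)$ and
\[
\eps=C_0\Big(\varpi(n^{-1/2})+\sqrt{\log(2/\delta)/n}\Big).
\]
For every bounded noisy teacher in any dimension, with probability at least $1-\delta$, some $t\le1/(\eta\eps)$ satisfies $F(w_t)\le\opt+3\eps/\gamma$.
\end{theorem}

When $\sigma'$ is Lipschitz, as for the sigmoid, $\tanh$ and softplus, the rate is $n^{-1/2}$. In that case the theorem amounts to combining the argument of \citet{fcg} with the gradient convergence bounds of \citet{foster}. So the rate stated by \citet{fcg} is valid for these activations under bounded noise. The general case needs one additional smoothing step.

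\section{Conclusion and remaining open problems}
For a noisy leaky ReLU, full-batch gradient descent has worst-case sample complexity $\tilde\Theta(d/\eps)$ at every step size in $(0,1]$. Uniform convergence of the loss and a population risk without bad stationary points are therefore not enough to make it dimension-free. A dimension-free rate is restored by using fresh samples, by dropping $\sigma'$ from the update, or by making $\sigma'$ continuous.

Our hard distribution is tuned to $n$ and $\eta$, its noise level depends on $x$, and the constant $c$ is very small. Does the lower bound persist under random initialization, under random step sizes, or when the noise is independent of $x$? We also do not know whether the dependence on $\varpi$ in Theorem \ref{thm:smooth} is sharp.

\appendix

\section{Proof of Lemma \ref{lem:event}}\label{app:event}
The number $k'$ of samples that receive a type is binomial with mean $k$. By Chebyshev's inequality, $|k'-k|\le10\sqrt k$ with probability at least $0.99$. Given $k'$, the pairs (type, $\theta$) are i.i.d.\ uniform points on $23$ copies of $[-1,1]$ laid end to end. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution function is uniformly within $2/\sqrt{k'}$ of the true one, except with probability $2e^{-8}$. This proves (a).

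Condition on types and values of $\theta$ that satisfy (a). There are at most $k$ noisy samples. For each of them, $m\sum_{l\ne i}\phi_i^\top\phi_l$ is binomial with mean at most $m/B$. A binomial variable exceeds a number $a$ that is at least six times its mean with probability at most $2^{-a}$. Taking $a=\tau m/4$ and a union bound shows that (b) fails with probability at most $1/k$.

The number $k''$ of isolated samples lies in $[k/24,k/22]$. The count in (c) has mean
\[
\tfrac12k''(1-1/k)^{k''-1}\ge k/51,
\]
and changing one sample changes it by at most $2$. By the bounded differences inequality, (c) fails with probability at most $e^{-ck}$. For large $k_0$, these failure probabilities sum to less than $0.1$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Since $G(0)\le1/2$, we may assume $\eps\le1$. Let $X$ be the matrix with rows $x_i^\top$, and let $\xi=(\xi_1,\dots,\xi_n)$. Let $D_w=\mathrm{diag}(\sigma'(w^\top x_i))$, and let $\Pi_w$ be the orthogonal projection onto the column space of $D_wX$.

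Condition on $X$. By Sauer's lemma, $D_w$ takes at most $(n+1)^{2d}$ values. For each value, Hoeffding's inequality on a $1/2$-net of the unit sphere of the column space gives $\Pr(\|\Pi_w\xi\|^2>n\eps)\le5^de^{-n\eps/8}$. Thus, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:proj}
\|\Pi_w\xi\|^2\le n\eps\qquad\text{for all }w .
\end{equation}

Let $\Sigma=\E xx^\top$. The matrices $(\Sigma+\eps I)^{-1/2}(x_ix_i^\top+\eps I)(\Sigma+\eps I)^{-1/2}$ are independent and positive semidefinite, with mean $I$ and norm at most $2/\eps$. By the matrix Chernoff bound \citep[Theorem 1.1]{tropp}, their average is at least $I/2$ except with probability $de^{-n\eps/16}\le\delta/2$. On that event,
\begin{equation}\label{eq:cov}
\Sigma\preceq 2X^\top X/n+\eps I .
\end{equation}

Assume \eqref{eq:proj} and \eqref{eq:cov}. For $w=w_t$, put $p=X(w-v)$, $r=\sigma(Xw)-\sigma(Xv)$ and $Q=p^\top D_wr/n$. All slopes of $\sigma$ lie in $[\gamma,1]$, so $nQ\ge\gamma^2\|p\|^2$ and $nQ\ge\|D_wr\|^2$. Since $\nabla\hat F(w)=X^\top D_w(r-\Pi_w\xi)/n$ and $\|X\|\le\sqrt n$,
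\[
\langle\nabla\hat F(w),w-v\rangle\ge Q-\gamma^{-1}\sqrt{Q\eps},\qquad \|\nabla\hat F(w)\|\le\sqrt Q+\sqrt\eps .
\]
For $\eta\le1$ this gives
\[
\|w_t-v\|^2-\|w_{t+1}-v\|^2\ge\eta\big(Q-4\gamma^{-1}\sqrt{Q\eps}-\eps\big).
\]
The right side exceeds $\eta\eps$ whenever $Q>64\gamma^{-2}\eps$. As $\|w_0-v\|\le1$, the first $t$ with $Q\le64\gamma^{-2}\eps$ satisfies $t\le1/(\eta\eps)$ and $\|w_t-v\|\le1$. For this $t$, \eqref{eq:cov} gives
\[
G(w_t)\le\tfrac12(w_t-v)^\top\Sigma(w_t-v)\le\|p\|^2/n+\eps/2\le65\gamma^{-4}\eps ,
\]
as claimed. \qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Again we may assume $\eps\le1$. Let $\mathcal B=\{w:\|w-v\|\le1\}$, so that $|w^\top x|\le2$ on $\mathcal B$. Let $\hat G$ and $\hat H$ be the empirical versions of $G$ and of the loss $H$ from Remark \ref{rem:sgd}. Define
\[
\Xi=\sup_{w\in\mathcal B,\ \|u\|\le1}\ \frac1n\sum_{i=1}^n\xi_i\,\sigma'(w^\top x_i)\,u^\top x_i .
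\]
Extend $\sigma'$ continuously by constants outside $[-2,2]$. Put $r=n^{-1/2}$ and $\varphi(a)=r^{-1}\int_a^{a+r}\sigma'$. Then $|\varphi|\le1$, $|\varphi-\sigma'|\le\varpi(r)$, and $\varphi$ is $(\varpi(r)/r)$-Lipschitz. Replacing $\sigma'$ by $\varphi$ changes $\Xi$ by at most $\varpi(r)$.

We use symmetrization and contraction for Rademacher complexity \citep[Chapter 26]{ssbd}. The classes $\{x\mapsto u^\top x\}$ and $\{x\mapsto\varphi(w^\top x)\}$ have complexity at most $r$ and $2\varpi(r)$, respectively. By the identity $4ab=(a+b)^2-(a-b)^2$ and contraction, the class of products $\xi\,\varphi(w^\top x)\,u^\top x$ has complexity $O(r+\varpi(r))$. These products have mean zero, so $\E\,\Xi=O(r+\varpi(r))$. Contraction also gives $\E\sup_{\mathcal B}(G-\hat G)=O(r)$. Changing one sample changes either supremum by at most $2/n$. Hence, for large $C_0$, with probability at least $1-\delta$,
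\[
\Xi\le\eps\qquad\text{and}\qquad\sup_{\mathcal B}(G-\hat G)\le\eps .
\]

The rest follows \citet[Lemma C.1]{fcg}. On $\mathcal B$ we have
\[
\|\nabla\hat F-\nabla\hat G\|\le\Xi,\qquad \langle\nabla\hat G(w),w-v\rangle\ge2\hat H(w),\qquad \|\nabla\hat G\|^2\le2\hat H .
\]
So if $w_t\in\mathcal B$, then
\[
\|w_t-v\|^2-\|w_{t+1}-v\|^2\ge2\eta\big(2\hat H(w_t)-\eps\big)-\eta^2\big(4\hat H(w_t)+2\eps^2\big)\ge3\eta\big(\hat H(w_t)-\eps\big).
\]
The first $t$ with $\hat H(w_t)\le2\eps$ therefore satisfies $t\le1/(\eta\eps)$ and $w_t\in\mathcal B$. For this $t$, we get $G(w_t)\le\hat H(w_t)/\gamma+\eps\le3\eps/\gamma$. \qed

\end{document}
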